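# The Optimal Recovery Radius of Conic Programs for Quadratic Regression Under Sparse Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

A state $x\in\mathbb R^n$ is observed through $m$ quadratic equations, some of them grossly wrong, and is known to lie near a given unit vector. We determine how accurate this prior knowledge must be for a conic program with an $\ell_1$ residual penalty to remove the errors exactly. The program may use $N$ cones: semidefinite cones of order at most $k$, second-order cones of any dimension, and exponential or power cones. It may have any number of auxiliary variables and may depend arbitrarily on the measurement matrices. For $m\ge Cn$ Gaussian measurements with rank parameter $\rho$, one tenth of them corrupted, and for $k\ge2$ and $N\ge n^4$, the largest attainable recovery radius is

$$\min\Big\{1,\ \frac1{\sqrt\rho}+\frac{\sqrt{m\,(k+\log N)}}{n}\Big\}$$

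up to absolute constants. In particular, with linearly many measurements and a guess of constant accuracy, one semidefinite constraint of order $n$ succeeds, whereas every second-order cone formulation needs $2^{\Omega(n)}$ cones. This happens already for measurement matrices of large constant rank. Both directions follow from deterministic bounds for arbitrary quadratic models.

**Keywords:** quadratic regression, conic programming, bad data detection, extended formulations

## 1. Introduction

Quadratic regression asks for a vector $x\in\mathbb R^n$ given the measurements

$$y_r=x^TM_rx+\eta_r,\qquad r=1,\dots,m, \tag{1}$$

where the symmetric matrices $M_r$ are known. Phase retrieval, bilinear regression and state estimation in power networks all lead to equations of this form. Sensor failures and attacks make $\eta$ a sparse vector with entries of arbitrary size. On the other hand, a rough guess $\hat x$ of the state is often available.

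Molybog, Madani and Lavaei (2020) proposed to replace $xx^T$ by a matrix variable in a convex cone, encode $\hat x$ in a linear objective, and penalize the $\ell_1$ norm of the residual. They studied a semidefinite program (SDP) and a cheaper second-order cone program (SOCP). Their Gaussian guarantees need order $n$ measurements for the SDP and order $n^2$ for the SOCP. For a guess of fixed quality, both tolerate order $\sqrt m$ errors. These conditions are only sufficient and concern two particular programs. They leave open whether a better designed SOCP could match the SDP, and how much prior knowledge would make up for a cheaper cone.

Earlier work points in both directions. Semidefinite programs correct a constant fraction of errors for rank-one Gaussian measurements (Hand, 2017; Li et al., 2017). Given a guess of constant accuracy, however, phase retrieval needs only a linear program (Bahmani and Romberg, 2017; Goldstein and Studer, 2018), even with outliers (Hand and Voroninski, 2016). Bahmani (2019) extended this approach to bilinear measurements. One might therefore expect a good guess to make semidefinite constraints unnecessary for all well-conditioned quadratic models.

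In the other direction, the positive semidefinite (PSD) cone has no exact description by smaller blocks (Fawzi, 2019; Averkov, 2019; Saunderson, 2020), and it is expensive to approximate (Fawzi, 2021a; Blekherman et al., 2022). Song and Parrilo (2023) showed that approximating its unit-trace section in Gaussian width takes $\exp(c\min\{n^{1/3},\sqrt{n/k}\})$ blocks of order $k$. As they point out, such bounds do not cover formulations built from the problem data. A program tailored to the matrices $M_r$ and to $\hat x$ need not approximate the PSD cone at all, and the phase retrieval programs above show that tailoring can help decisively.

### 1.1 Contributions and Organization

We answer the question up to absolute constants, allowing arbitrary tailoring. Theorem 12 establishes the radius displayed in the abstract. Together with Theorem 13, it has three consequences for a guess of accuracy $\theta$.

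- **A threshold in the rank.** If $\theta\le c/\sqrt\rho$, an SOCP of polynomial size succeeds with $O(n)$ measurements. If $C/\sqrt\rho\le\theta\le c$, the required number is of order $n+\theta^2n^2/(k+\log N)$.
- **An exponential separation.** In the second regime, with $\theta$ constant and $m=O(n)$, a successful program needs a semidefinite block of order $\Omega(n)$ or $2^{\Omega(n)}$ cones.
- **A square-root barrier.** For dense Gaussian matrices, with $\theta$ a small constant and $m=Cn$, every SOCP of polynomial size corrects only $O(\sqrt{m\log n})$ errors. The SDP of Molybog et al. (2020) corrects $m/10$.

The lower bound is driven by the sparse noise. At a fixed state, each sign pattern of the errors needs its own dual certificate. We differentiate these certificates twice along the set of states. At almost every state, the auxiliary variables drop out and each cone contributes only a small family of PSD matrices, the same family for all sign patterns. Too few such families cannot account for exponentially many certificates, unless the objective is strongly curved. Strong curvature, in turn, is possible only on a set of small volume.

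Section 2 defines the class of programs. Section 3 gives the constructions and the second-order structure of certificates. Section 4 contains the main theorems, and Section 5 discusses their consequences and scope. The longer proofs of lemmas are in the appendices.

### 1.2 Notation

We write $\mathbb S^n$ and $\mathbb S^n_+$ for the symmetric and PSD matrices, with the trace inner product. The Euclidean and spectral norms are $\|\cdot\|_2$, and the Frobenius and nuclear norms are $\|\cdot\|_F$ and $\|\cdot\|_*$. The number of nonzero entries of $\eta$ is $\|\eta\|_0$. The closed ball with center $\hat x$ and radius $\theta$ is $\mathbb B(\hat x,\theta)$. For a random variable, $\|X\|_{L^p}=(\mathbb E|X|^p)^{1/p}$. A standard Gaussian matrix has independent $\mathcal N(0,1)$ entries. The letters $c,C$ denote positive absolute constants that may change between occurrences.

We repeatedly use the *net bound*. The unit sphere of $\mathbb R^j$ has a $1/4$-net with at most $9^j$ points. For a quadratic form with values in a normed space, its maximum norm on the sphere is at most twice its maximum norm on the net. Indeed, by polarization, the associated bilinear form has the same maximum norm on unit vectors. For nets, Bernstein's inequality and norms of Gaussian matrices, see Vershynin (2018).

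## 2. Problem Formulation and Preliminaries

Call $(M_1,\dots,M_m)$ the *design*, and put

$$\mathcal A(X)=(\langle M_r,X\rangle)_{r=1}^m,\qquad \mathcal A^*(\lambda)=\sum_r\lambda_rM_r,\qquad f(x)=\mathcal A(xx^T).$$

**Definition 1** *For integers $k,N\ge1$, a $(k,N)$-program is a problem*

$$\begin{aligned}\underset{\xi\in\mathbb R^d,\ \nu\in\mathbb R^m}{\text{minimize}}\quad&\ell(\xi)+\|\nu\|_1\\ \text{subject to}\quad&T(\xi)+\nu=y,\\ &F_i(\xi)\in K_i,\quad i=1,\dots,N,\end{aligned}\tag{2}$$

*where $\ell,T,F_i$ are affine maps that do not depend on $y$. Each $K_i$ is a PSD cone of order at most $k$, a second-order cone of any dimension, or a three-dimensional exponential or power cone. We write $\kappa=k+\log N$ and $\mathcal F=\{\xi:F_i(\xi)\in K_i\text{ for all }i\}$.*

The dimension $d$ is unrestricted, and the maps may depend in any way on the design and on $\hat x$. Linear equations can be eliminated, and a weight on $\|\nu\|_1$ can be absorbed in $\ell$. Programs with fewer than $N$ cones are included by adding trivial constraints.

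The penalized SDP and SOCP of Molybog et al. (2020) are an $(n,1)$-program and a $(2,\binom n2)$-program. For quadratic measurements, the estimator of Bahmani (2019) is a $(1,2m)$-program.

**Definition 2** *A program corrects $\eta$ at $x$ if, for $y=f(x)+\eta$, some optimal solution has $\nu=\eta$.*

*Given $\mathcal B\subset\{1,\dots,m\}$, let $\sigma$ have independent uniform signs on $\mathcal B$ and zeros elsewhere. Let $x$ be uniform in $\mathbb B(\hat x,\theta)$ and independent of $\sigma$. The success rate $\operatorname{succ}(\hat x,\theta,\mathcal B)$ is the probability that the program corrects $\sigma$ at $x$.*

This notion of success is deliberately weak, which strengthens the lower bounds. It asks neither for uniqueness nor for the state itself. Our constructions will recover $xx^T$ uniquely, for adversarial errors. The next lemma shows that the magnitudes of the errors play no role. It is the general form of Lemma 7 of Molybog et al. (2020).

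**Lemma 3** *Let $y=f(x)+\eta$, $\xi\in\mathcal F$ and $T(\xi)=f(x)$. Then $(\xi,\eta)$ is optimal in (2) if and only if $\xi$ minimizes $\ell-\lambda^TT$ over $\mathcal F$ for some $\lambda$ with*

$$\|\lambda\|_\infty\le1,\qquad \lambda_r=\operatorname{sign}(\eta_r)\ \text{ whenever }\eta_r\ne0. \tag{3}$$

**Proof** Condition (3) describes the subdifferential of $\|\cdot\|_1$ at $\eta$. The function $\xi\mapsto\ell(\xi)+\|y-T(\xi)\|_1$ is finite and convex, so the subdifferential sum and chain rules give the claim. ∎

Three constants of the design will be used:

$$\Gamma=\max_{\|\lambda\|_\infty\le1}\|\mathcal A^*(\lambda)\|_2,\qquad \Phi=\max_{\|\lambda\|_\infty\le1}\|\mathcal A^*(\lambda)\|_F,$$

$$\gamma_s=\min\Big\{\sum_{r\notin\mathcal B}|\langle M_r,X\rangle|-\sum_{r\in\mathcal B}|\langle M_r,X\rangle|\ :\ |\mathcal B|\le s,\ X\in\mathbb S^n,\ \operatorname{rank}X\le2,\ \|X\|_F=1\Big\}.$$

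By duality, $\|\mathcal A(X)\|_1\le\Gamma\|X\|_*$. Positivity of $\gamma_s$ is a standard condition in robust low-rank recovery (Charisopoulos et al., 2021).

## 3. Conic Optimization Methods

### 3.1 Anchored Programs

Fix a unit vector $\hat x$. We keep the objective of Molybog et al. (2020), but impose positive semidefiniteness only on small subspaces that contain $\hat x$.

**Definition 4** *Let $\mathcal U$ be a finite family of subspaces of $\mathbb R^n$ that includes the $n^2$ lines spanned by $e_i$ and $e_i\pm e_j$. Let $\mathcal D(\mathcal U)$ consist of the matrices whose quadratic form is nonnegative on every $U\in\mathcal U$. The family has constant $\Lambda$ if*

$$\|\mathcal A(Z)\|_1\le\Lambda\operatorname{tr}Z\qquad\text{for all }Z\in\mathcal D(\mathcal U).$$

*Its anchored program is*

$$\begin{aligned}\underset{W\in\mathbb S^n,\ \nu\in\mathbb R^m}{\text{minimize}}\quad&\langle I-\hat x\hat x^T,W\rangle+\tfrac1{2\Lambda}\|\nu\|_1\\ \text{subject to}\quad&\mathcal A(W)+\nu=y,\\ &W\text{ is PSD on }U+\mathbb R\hat x\ \text{ for all }U\in\mathcal U.\end{aligned}\tag{4}$$

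The $n^2$ required lines ensure that $|Z_{ij}|\le\operatorname{tr}Z$ on $\mathcal D(\mathcal U)$. If $\mathcal U$ has at most $N$ members, each of dimension at most $k-1$, then (4) is a $(k,N)$-program.

**Lemma 5** *Suppose that $\mathcal U$ has constant $\Lambda$ and $\gamma_s>0$. If $\|x-\hat x\|_2\le\gamma_s/(3\Lambda)$ and $\|\eta\|_0\le s$, then $(xx^T,\eta)$ is the unique solution of (4) for $y=f(x)+\eta$.*

**Lemma 6**

*(a) If every $M_r$ has rank at most $R$, some family of at most $2mn+n+n^2$ lines has constant $\frac\pi2\sqrt R\,\Gamma$.*

*(b) If $n\ge C$, $k\ge2$ and $N\ge n^4$, some family of at most $N$ subspaces of dimension at most $k-1$ has constant $C(\Gamma+\Phi/\sqrt\kappa)$ for every design.*

**Proof** Both lemmas are proved in Appendix A. ∎

Part (a) is an application of the matrix cube theorem of Ben-Tal and Nemirovski (2002). The family in part (b) is drawn at random.

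### 3.2 Arbitrary Programs

Call a convex cone $\mathcal Q\subset\mathbb S^n_+$ *$k$-small* if it is a linear image of $\mathbb S^j_+$ for some $j\le k$, or if it spans a space of dimension at most three. Given a $(k,N)$-program, let $\mathcal R$ be the set of states at which it corrects at least one error vector.

**Lemma 7** *Suppose that $\mathcal R\neq\emptyset$. There are an open set $\Omega\subset\mathcal R$, with $\mathcal R\setminus\Omega$ of measure zero, and a convex function $\psi:\mathbb R^n\to\mathbb R$ of class $C^2$ on $\Omega$, such that the following hold at every $x\in\Omega$.*

*(a) $\|\nabla\psi(x)\|_2\le4\Gamma\|x\|_2$.*

*(b) There are $k$-small cones $\mathcal Q_1,\dots,\mathcal Q_N$ such that every $\eta$ corrected at $x$ admits a vector $\lambda$ satisfying (3) and*

$$\tfrac12\nabla^2\psi(x)-\Gamma I-\mathcal A^*(\lambda)\in\mathcal Q_1+\dots+\mathcal Q_N. \tag{5}$$

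The essential point is that neither $\psi$ nor the cones $\mathcal Q_i$ depend on $\eta$. The next lemma replaces each cone by a finite set.

**Lemma 8** *For every $k$-small cone $\mathcal Q$, there is a set $\mathcal T$ of at most $125^k$ PSD matrices of trace one such that*

$$|\langle Q,Y\rangle|\le2\operatorname{tr}(Q)\max_{Q'\in\mathcal T}|\langle Q',Y\rangle|\qquad\text{for all }Q\in\mathcal Q,\ Y\in\mathbb S^n.$$

**Proof** Both lemmas are proved in Appendix B. ∎

The proof of Lemma 7 starts from the duality argument behind the factorization theorem of Gouveia et al. (2013). The idea of examining a lift near a generic smooth point comes from Scheiderer (2018, 2021) and Fawzi (2021b), who used it to study whether lifts exist. Song and Parrilo (2023) use Gaussian width estimates in the spirit of Lemma 8 for formulations without auxiliary variables.

## 4. Main Results

### 4.1 Deterministic Bounds

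**Theorem 9** *Let $\gamma_s>0$ and $\|\hat x\|_2=1$. Each program below has the unique solution $(xx^T,\eta)$ for all $x\in\mathbb B(\hat x,\theta)$ and $\|\eta\|_0\le s$:*

- *the penalized SDP, with $\theta=\gamma_s/(3\Gamma)$;*
- *an anchored SOCP with at most $2mn+n+n^2$ cones, with $\theta=\gamma_s/(5\sqrt R\,\Gamma)$, if every $M_r$ has rank at most $R$;*
- *an anchored $(k,N)$-program, with $\theta=c\gamma_s/(\Gamma+\Phi/\sqrt\kappa)$, if $n\ge C$, $k\ge2$ and $N\ge n^4$.*

**Proof** If $\mathbb R^n\in\mathcal U$, the conic constraints of (4) reduce to $W\succeq0$ and $\mathcal U$ has constant $\Gamma$. Apply Lemma 5 to this family and to those of Lemma 6. ∎

For the converse, fix $\mathcal B$, take $\sigma$ as in Definition 2, and put $Y=\mathcal A^*(\sigma)$. With moments taken over $\sigma$ only, define

$$D=\sum_{r\in\mathcal B}\|M_r\|_F^2,\qquad \omega_p=\max_{\|v\|_2=1}\|v^TYv\|_{L^p},\qquad \zeta_r=\sum_{t\in\mathcal B\setminus\{r\}}\sigma_t\langle M_t,M_r\rangle,$$

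$$\Delta_p=\sqrt p\,\Big(\sum_{r\in\mathcal B}\|M_r\|_F^4\Big)^{1/2}+2\sum_{r=1}^m\|\zeta_r\|_{L^p}.$$

The ratio $\Delta_p/D$ is small when $\mathcal B$ is large and the measurement matrices are nearly orthogonal, with comparable norms.

**Theorem 10** *Suppose that $D>0$, $p\ge5\kappa$, $q\in\{1,\dots,n\}$ and*

$$\Delta_p+17\sqrt{q-1}\;\Phi\,\omega_{p+3n}\le D/6. \tag{6}$$

*Then every $(k,N)$-program satisfies, for all $\|\hat x\|_2\le1$ and $0<\theta\le1$,*

$$\operatorname{succ}(\hat x,\theta,\mathcal B)\le e^{-p}+\Big(\frac{600\,n\,\Gamma\,\omega_p}{\theta D}\Big)^q.$$

**Proof** We may assume that $\mathcal R\ne\emptyset$. Take $\Omega$ and $\psi$ from Lemma 7. Let $\mathcal S$ be the set of $x\in\Omega\cap\mathbb B(\hat x,\theta)$ at which $\sigma$ is corrected with probability at least $e^{-p}$. This set is measurable, being definable in the sense of Appendix B. It suffices to bound its relative volume by the second term.

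*Step 1: large curvature on $\mathcal S$.* Fix $x\in\mathcal S$. Let $h_1\ge\dots\ge h_n\ge0$ be the eigenvalues of $H=\frac12\nabla^2\psi(x)$. Let $P$ be the orthogonal projection onto eigenvectors for $h_q,\dots,h_n$, and put $\tau=\operatorname{tr}(PHP)=h_q+\dots+h_n$.

The cones $P\mathcal Q_iP$ are $k$-small. Let $\mathcal T$ be the union of their sets from Lemma 8, and put $w=\max_{Q\in\mathcal T}|\langle Q,Y\rangle|$. The set $\mathcal T$ does not depend on $\sigma$, and $|\mathcal T|\le125^kN\le e^p$. Its members are convex combinations of matrices $vv^T$ with $\|v\|_2=1$. Therefore

$$\|w\|_{L^p}\le|\mathcal T|^{1/p}\omega_p\le e\,\omega_p.$$

The net bound gives, in the same way, $\big\|\,\|Y\|_2\big\|_{L^p}\le\big\|\,\|Y\|_2\big\|_{L^{p+3n}}\le2e\,\omega_{p+3n}$.

For each corrected $\sigma$, choose $\lambda^\sigma$ as in Lemma 7(b) and call the matrix in (5) $H_\sigma$. Then $0\preceq H_\sigma\preceq H$. Fix one corrected pattern $\sigma'$, and put

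$$E=H_{\sigma'}-H_\sigma=\mathcal A^*(\lambda^\sigma-\lambda^{\sigma'}).$$

The vector $\lambda^\sigma-\lambda^{\sigma'}$ equals $\sigma-\sigma'$ on $\mathcal B$, and all its entries lie in $[-2,2]$. Hence

$$\langle E,Y\rangle\ge D-\Big|\sum_{r\in\mathcal B}\sigma_r\sigma'_r\|M_r\|_F^2\Big|-2\sum_{r=1}^m|\zeta_r|.$$

On the other hand, Lemma 8 gives $\langle PEP,Y\rangle\le4w\tau$. Also, $\|E\|_F\le2\Phi$, and $\|Y-PYP\|_F\le\sqrt{2(q-1)}\,\|Y\|_2$ because $I-P$ has rank $q-1$. Thus, on an event of probability at least $e^{-p}$,

$$D\le\Big|\sum_{r\in\mathcal B}\sigma_r\sigma'_r\|M_r\|_F^2\Big|+2\sum_r|\zeta_r|+3\sqrt{q-1}\,\Phi\|Y\|_2+4w\tau.$$

Take $L^p$ norms and apply Khintchine's inequality $\|\sum_r\sigma_ra_r\|_{L^p}\le\sqrt p\,\|a\|_2$ to the first term. By (6), this yields $D/e\le D/6+4e\,\omega_p\tau$, and so

$$\tau\ge\frac{D}{20e\,\omega_p}. \tag{7}$$

*Step 2: small volume.* We use the gradient map, as in the Alexandrov–Bakelman–Pucci estimate. On $\Omega$, define

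$$\Theta(z)=z-\hat x+\frac{q\theta}{8n\Gamma}\nabla\psi(z).$$

This map is $C^1$, and it is injective because $\psi$ is convex. On $\mathcal S$ we have $\|\nabla\psi\|_2\le8\Gamma$, so $\Theta(\mathcal S)\subset\mathbb B(0,(1+q/n)\theta)$.

The Jacobian determinant at $x$ is $\prod_i(1+\beta h_i)$, where $\beta=q\theta/(4n\Gamma)$. After any $q-1$ or fewer eigenvalues are removed, the rest sum to at least $\tau$. Consequently,

$$\prod_i(1+\beta h_i)\ge\frac{\beta^q}{q!}\sum_{i_1,\dots,i_q\text{ distinct}}h_{i_1}\cdots h_{i_q}\ge\Big(\frac{\beta\tau}{q}\Big)^q\ge\Big(\frac{\theta D}{80e\,n\Gamma\omega_p}\Big)^q,$$

where the last step uses (7). Since $(1+q/n)^n\le e^q$ and $80e^2<600$, the change of variables formula gives the required bound. ∎

### 4.2 Stochastic Bounds

The two deterministic bounds match for Gaussian designs of every rank.

**Definition 11** *The Gaussian design with rank parameter $\rho\in\{1,2,\dots\}$ is*

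$$M_r=\frac{A_rB_r^T+B_rA_r^T}{2\sqrt\rho},$$

*where all $A_r,B_r\in\mathbb R^{n\times\rho}$ are independent and standard Gaussian. For $\rho=\infty$, it is $M_r=(G_r+G_r^T)/2$ with independent standard Gaussian $G_r\in\mathbb R^{n\times n}$.*

Each $M_r$ has rank at most $2\rho$. For $\rho=1$, a measurement is a product of two linear forms. The dense model $\rho=\infty$ is the limit in distribution as $\rho$ grows, and in that case we read $1/\sqrt\rho$ as zero.

**Theorem 12** *Let $n\ge C$, $m\ge Cn$ and $1\le\rho\le\infty$. Fix a set $\mathcal B$ of $\lfloor m/10\rfloor$ measurements, and put*

$$\theta_\star=\frac1{\sqrt\rho}+\frac{\sqrt{m\,(k+\log N)}}{n}.$$

*With probability at least $1-e^{-cn}$ over the Gaussian design, the following hold simultaneously for all $k$, $N$ and unit vectors $\hat x$.*

*(a) If $k\ge2$ and $N\ge n^4$, some anchored $(k,N)$-program has the unique solution $(xx^T,\eta)$ whenever $\|x-\hat x\|_2\le c\min\{1,\theta_\star\}$ and $\|\eta\|_0\le m/10$.*

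*(b) If $C\theta_\star\le\theta\le1$, every $(k,N)$-program has*

$$\operatorname{succ}(\hat x,\theta,\mathcal B)\le\exp(-c\,\theta^2n^2/m).$$

**Proof** For (a), insert the estimates of Lemma 14 below into Theorem 9. Its third program has radius at least $c\min\{1,\sqrt{m\kappa}/n\}$, which suffices if $m\ge n^2$ or $\rho=\infty$. Otherwise, its second program has at most $n^4$ cones and radius at least $c/\sqrt\rho$, and we take the better of the two. Part (b) is the case $s=\lfloor m/10\rfloor$ of the next theorem. ∎

Part (b) applies even to programs that are designed with knowledge of $\mathcal B$.

**Theorem 13** *Let $m\ge n\ge C$ and $1\le\rho\le\infty$, and fix $\mathcal B$ with $|\mathcal B|=s\ge1$. With probability at least $1-e^{-cn}$ over the Gaussian design, the following holds for all $k,N$, all $(k,N)$-programs and all $\|\hat x\|_2\le1$. If*

$$C\,\frac ms\Big(\frac1{\sqrt\rho}+\frac{\sqrt{\kappa(s+n)}}{n}\Big)\le\theta\le1, \tag{8}$$

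*then*

$$\operatorname{succ}(\hat x,\theta,\mathcal B)\le\exp\Big(-\frac{c\,\theta^2n^2s^2}{m^2(s+n)}\Big)\le\frac12.$$

**Proof** Let $\varepsilon\in(0,1)$ be a small absolute constant, and define $p$ by

$$\sqrt{p(s+n)}=\varepsilon\theta ns/m.$$

Take the constant in (8) to be $3/\varepsilon$. Then $p\ge5\kappa$ and $n/\sqrt\rho\le\varepsilon\theta ns/m$. Moreover, $p\le n^2/m\le n$. It follows that $m\le n^2$ and $q=\lceil p\rceil\le n$.

Lemma 14 now gives, with constants independent of $\varepsilon$,

$$D\ge csn^2,\qquad\Gamma\le12m,\qquad\omega_p\le C\varepsilon\theta ns/m,\qquad\Delta_p\le C\varepsilon sn^2,$$

$$\sqrt{q-1}\,\Phi\,\omega_{p+3n}\le C\sqrt p\cdot n\sqrt m\cdot\sqrt{n(s+n)}\le C\varepsilon sn^2.$$

For small $\varepsilon$, condition (6) holds and $600n\Gamma\omega_p/(\theta D)\le1/e$. Theorem 10 then bounds the success rate by $2e^{-p}\le e^{-p/2}\le1/2$. ∎

**Lemma 14** *Let $m\ge n\ge C$ and $1\le\rho\le\infty$. Each statement below holds with probability at least $1-e^{-cn}$.*

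*(a) $\Gamma\le12m$ and $\Phi\le3n\sqrt m+6m$.*

*(b) If $m\ge Cn$, then $\gamma_{\lfloor m/10\rfloor}\ge m/500$.*

*(c) If $m\le n^2$ and $\mathcal B$ is a fixed set of size $s\geq1$, then $D\ge csn^2$ and, for all $p\ge1$,*

$$\omega_p\le C\Big(\sqrt{p(s+n)}+\frac n{\sqrt\rho}\Big),\qquad\Delta_p\le Cmn\Big(\sqrt{p(s+n)}+\frac n{\sqrt\rho}\Big).$$

**Proof** See Appendix C. ∎

## 5. Consequences and Scope

**Number of measurements.** Let $C/\sqrt\rho\le\theta\le c$, $m\ge Cn$, $k\ge2$ and $N\ge n^4$. By Theorem 12, correcting $m/10$ errors throughout $\mathbb B(\hat x,\theta)$ is possible if $m\kappa\ge C\theta^2n^2$ and impossible if $m\kappa\le c\theta^2n^2$. For a guess of constant accuracy, the best SOCP of polynomial size therefore needs order $n^2/\log n$ measurements. Up to this logarithm, the quadratic requirement met by Molybog et al. (2020) applies to every formulation.

**Size of the program.** Let $m=Cn$ and let $\theta$ be a small constant. The penalized SDP corrects $m/10$ errors by Theorem 9 and Lemma 14. Once $\rho\ge C/\theta^2$, any program that does the same has $k+\log N=\Omega(n)$. The factor $\sqrt\rho$ lost in the matrix cube theorem thus cannot be recovered by any SOCP of subexponential size. Since the success rate of such a program is $e^{-\Omega(n)}$, it also does not help to run a fixed list of $e^{o(n)}$ of them, for example with different penalty weights.

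**Number of errors.** Let $\rho\ge n$ and $n\le m=O(n)$, and let $\theta$ be constant. If the success rate exceeds $1/2$, then (8) fails. This gives $s^2=O(\kappa(s+n))$, or

$$s=O(\sqrt{\kappa m}+\kappa).$$

For SOCPs of polynomial size, this is the square-root barrier stated in the introduction.

**Other losses.** Suppose that $\|\nu\|_1$ in (2) is replaced by $\sum_r\varphi(\nu_r)$, where $\varphi$ is finite, even and convex, with $\varphi(0)=0$ and $\varphi'(0^+)=1$. If the new program corrects $t\eta$ at $x$ for all small $t>0$, then (2) corrects $\eta$ at $x$. Indeed, a minimizer $\xi$ of $\ell$ on $\{\xi\in\mathcal F:T(\xi)=f(x)\}$ is optimal for all such $t$. Compare it with $\xi+t(\xi'-\xi)$ for $\xi'\in\mathcal F$, divide by $t$, and let $t\to0$. Such losses therefore cannot enlarge the radius within which all sparse errors are corrected.

**Limits of the results.** The lower bounds concern exact correction by a program that sees $y$ only through the residual. They do not cover approximate recovery or a guess computed from $y$ itself. Nor are they hardness results for the regression problem: iterative methods that rebuild their subproblem at each step converge from a guess of constant accuracy in Gaussian models (Duchi and Ruan, 2019; Charisopoulos et al., 2021). Finally, we have not shown that Theorem 13 is tight when $s=o(m)$.

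## 6. Conclusion

For Gaussian quadratic regression with one tenth of the measurements corrupted, we have found the optimal trade-off among prior knowledge, the number of measurements, their rank and the size of the conic program. Second-order cones suffice with linearly many measurements when the guess is within order $1/\sqrt\rho$ of the state. Beyond that distance, the product $m(k+\log N)$ must be at least of order $\theta^2n^2$, however the program is tailored to the design. Programs built from random subspaces through the guess attain this bound.

## Appendix A.

**Proof of Lemma 5** Put $\theta=\gamma_s/(3\Lambda)$ and $M=I-\hat x\hat x^T$. Testing on a matrix $vv^T$ shows that $\gamma_s\le\Lambda$. Thus $\theta\le1/3$ and $\hat x^Tx>0$. Define

$$\Pi=I-\frac{x\hat x^T}{\hat x^Tx}.$$

Then $\Pi^T\hat x=0$ and $\Pi^TU\subset U+\mathbb R\hat x$. For a feasible $W$, the matrix $Z=\Pi W\Pi^T$ therefore lies in $\mathcal D(\mathcal U)$ and satisfies $\langle M,Z\rangle=\operatorname{tr}Z$. Expanding the product gives

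$$W=xx^T+X+Z,\qquad X=xv^T+vx^T$$

for some vector $v$.

The sine of the angle between $x$ and $\hat x$ is at most $\theta$, so $\|Mx\|_2\le\theta\|x\|_2$. Since $\|X\|_F\ge\sqrt2\|x\|_2\|v\|_2$, we obtain $|\langle M,X\rangle|\le\sqrt2\,\theta\|X\|_F$. The triangle inequality gives

$$\|\eta-\mathcal A(X)-\mathcal A(Z)\|_1-\|\eta\|_1\ge\gamma_s\|X\|_F-\Lambda\operatorname{tr}Z.$$

Hence the objective at $W$ exceeds that at the feasible point $xx^T$ by at least

$$\frac12\operatorname{tr}Z+\Big(\frac12-\frac{\sqrt2}3\Big)\frac{\gamma_s}{\Lambda}\|X\|_F.$$

Because $|Z_{ij}|\le\operatorname{tr}Z$, this is positive unless $X=Z=0$. ∎

**Proof of Lemma 6(a)** The matrix cube theorem (Ben-Tal and Nemirovski, 2002, Theorem 2.1) gives the following. If the symmetric matrices $M_r$ have rank at most $R$ and $\Gamma I+\sum_r\lambda_rM_r\succeq0$ whenever $\|\lambda\|_\infty\le1$, then there are matrices $X_r\succeq\pm M_r$ with $\sum_rX_r\preceq\Lambda I$, where $\Lambda=\frac\pi2\sqrt R\,\Gamma$.

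Add to the $n^2$ required lines an eigenbasis of each PSD matrix $X_r\pm M_r$ and of $\Lambda I-\sum_rX_r$. Each of these matrices then has a nonnegative inner product with every $Z\in\mathcal D(\mathcal U)$. Therefore $\sum_r|\langle M_r,Z\rangle|\le\sum_r\langle X_r,Z\rangle\le\Lambda\operatorname{tr}Z$. ∎

**Proof of Lemma 6(b)** For $t\ge1$, define the norm

$$\|Z\|_{(t)}=\max\{\langle E,Z\rangle:E\in\mathbb S^n,\ \|E\|_2\le1,\ \|E\|_F^2\le t\}.$$

It lies between $\|Z\|_F$ and $\|Z\|_*$, and $\|Z\|_{(4t)}\le2\|Z\|_{(t)}$. Since $\|\mathcal A(Z)\|_1\le(\Gamma+\Phi/\sqrt\kappa)\|Z\|_{(\kappa)}$, it suffices to find a family with $\|Z\|_{(\kappa)}\le C\operatorname{tr}Z$ on $\mathcal D(\mathcal U)$.

Put $j=k-1$. Let $\mathcal U$ consist of the $n^2$ required lines, $\lfloor N/3\rfloor$ lines spanned by standard Gaussian vectors, and $\lfloor N/3\rfloor$ column spaces of standard Gaussian $n\times j$ matrices, all independent.

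We use Gaussian hypercontractivity (Janson, 1997): a polynomial $g$ of degree at most four in Gaussian variables satisfies $\mathbb Eg^4\le9^4(\mathbb Eg^2)^2$. By the Paley–Zygmund and Hölder inequalities, there is an absolute $c_1>0$ with

$$\mathbb P\big(|g|\ge\tfrac12|\mathbb Eg|\big)\ge c_1,\qquad\mathbb P(g\le\mathbb Eg)\ge c_1. \tag{9}$$

Let $C_1>4$ be a large absolute constant. We claim that a fixed $Z$ with $\|Z\|_{(\kappa)}>C_1\operatorname{tr}Z>0$ lies in $\mathcal D(\mathcal U)$ with probability at most $\exp(-cN^{3/4})$.

*Case 1: $\|Z\|_{(\log N)}>2\operatorname{tr}Z$.* Let $E$ attain this norm, and put $\Sigma=I-E/2$. Then $\langle\Sigma,Z\rangle<0$. By (9), the set $\{v:v^TZv<0\}$ has probability at least $c_1$ under $\mathcal N(0,\Sigma)$.

Let $\epsilon_i$ be the eigenvalues of $E/2$. The density of $\mathcal N(0,\Sigma)$ with respect to $\mathcal N(0,I)$ has second moment

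$$\prod_i(1-\epsilon_i^2)^{-1/2}\le\exp\Big(\sum_i\epsilon_i^2\Big)\le N^{1/4}.$$

By the Cauchy–Schwarz inequality, each random line excludes $Z$ with probability at least $c_1^2N^{-1/4}$. The claim follows in this case.

*Case 2: $\|Z\|_{(\log N)}\le2\operatorname{tr}Z$.* Then $\|Z\|_F\le2\operatorname{tr}Z$. Since $\kappa\le4\max\{j,\log N\}$, we also have $\|Z\|_{(j)}>\frac12C_1\operatorname{tr}Z$. Let $E$ attain $\|Z\|_{(j)}$. For a standard Gaussian $G\in\mathbb R^{n\times j}$, put

$$\tilde Z=G^TZG-(\operatorname{tr}Z)I,\qquad\tilde E=G^TEG-(\operatorname{tr}E)I.$$

Each diagonal entry contributes $2\langle Z,E\rangle$ to $\mathbb E\langle\tilde Z,\tilde E\rangle$, and each other entry contributes $\langle Z,E\rangle$. By (9), with probability at least $c_1$,

$$|\langle\tilde Z,\tilde E\rangle|\ge\tfrac12j(j+1)\|Z\|_{(j)}.$$

For a large absolute $C_2$, Bernstein's inequality and the net bound give $\|\tilde E\|_2\le C_2j$ outside an event of probability $c_1/4$. Chebyshev's inequality gives $\operatorname{tr}(G^TZG)\le C_2j\operatorname{tr}Z$ outside another such event.

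All three estimates hold with probability at least $c_1/2$. If in addition $G^TZG\succeq0$, then $\|\tilde Z\|_*\le(C_2+1)j\operatorname{tr}Z$, and so $\|Z\|_{(j)}\le2C_2(C_2+1)\operatorname{tr}Z$. This is impossible for large $C_1$. Each random column space therefore excludes $Z$ with probability at least $c_1/2$, which proves the claim.

It remains to treat all $Z$ at once. At most $(7n^2)^{n^2}$ matrices have all their entries in $n^{-2}\mathbb Z\cap[-3,3]$, whereas $N^{3/4}\ge n^3$. By a union bound, there is a family for which every such matrix in $\mathcal D(\mathcal U)$ satisfies $\|Z\|_{(\kappa)}\le C_1\operatorname{tr}Z$.

Now take any $Z\in\mathcal D(\mathcal U)$ of trace one, and round $Z+I/n$ entrywise to a grid matrix $Z'$. The rounding error has spectral norm at most $1/(2n)$, so $0\preceq Z'-Z\preceq2I/n$. Thus $Z'\in\mathcal D(\mathcal U)$, $\operatorname{tr}Z'\le3$, and $\|Z\|_{(\kappa)}\le3C_1+2$. Homogeneity completes the proof. ∎

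## Appendix B.

A set or map is called *definable* if it has a first-order description in the real field with the exponential function and arbitrary real constants. This structure is o-minimal (Wilkie, 1996). We use two consequences (van den Dries, 1998, Chapters 6 and 7; van den Dries and Miller, 1996, Section 4).

- A definable family of nonempty sets has a definable selection.
- The domain of a definable map can be partitioned into finitely many definable $C^2$ cells, compatibly with finitely many given definable subsets, so that the map is $C^2$ on each cell. Every cell is open or has measure zero.

All cones in Definition 1 are definable. Hence so are $\mathcal R$ and the set of states at which any given vector is corrected.

**Proof of Lemma 7** *Step 1: the function $\psi$.* Let $V(y)$ be the optimal value of (2). It is finite at some point because $\mathcal R\ne\emptyset$. It is therefore finite everywhere, convex, and $1$-Lipschitz for the $\ell_1$ norm. Put

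$$\psi(z)=V(f(z))+\Gamma\|z\|_2^2.$$

For any $x$, a subgradient $\lambda$ of $V$ at $f(x)$ has $\|\lambda\|_\infty\le1$, and

$$\psi(z)\ge V(f(x))-\lambda^Tf(x)+z^T(\mathcal A^*(\lambda)+\Gamma I)z,$$

with equality at $z=x$. The matrix on the right lies between $0$ and $2\Gamma I$. Thus $\psi$ is a pointwise maximum of convex functions, and (a) holds wherever $\psi$ is differentiable.

*Step 2: a smooth selection.* Suppose that $(\xi,\eta)$ is optimal for $y=f(z)+\eta$. By Lemma 3, $(\xi,0)$ is optimal for $y=f(z)$. Hence

$$\xi\in\mathcal F,\qquad T(\xi)=f(z),\qquad\ell(\xi)=V(f(z)). \tag{10}$$

Choose a definable map $z\mapsto\xi(z)$ on $\mathcal R$ satisfying (10). Partition $\mathcal R$ into cells on which this map is $C^2$ and each $F_i(\xi(\cdot))$ is either identically zero or nowhere zero. Let $\Omega$ be the union of the open cells. On $\Omega$, the function $\psi(z)=\ell(\xi(z))+\Gamma\|z\|_2^2$ is $C^2$.

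*Step 3: the cones $\mathcal Q_i$.* Let $K_i'$ be the smallest face of $K_i$ that contains $F_i(\mathcal F)$. Let $(K_i')^*$ be its dual cone inside $\operatorname{span}K_i'$. Fix $x\in\Omega$ and define

$$\mathcal E_i=\{b\in(K_i')^*:\langle b,F_i(\xi(x))\rangle=0\},\qquad\Psi_i(b)=\tfrac12\nabla_z^2\langle b,F_i(\xi(z))\rangle\big|_{z=x}.$$

The map $\Psi_i$ is linear. For $b\in\mathcal E_i$, the function being differentiated is nonnegative on $\Omega$ and vanishes at $x$. Therefore $\mathcal Q_i=\Psi_i(\mathcal E_i)$ is contained in $\mathbb S^n_+$. It is $k$-small in each of the possible cases:

- If $K_i$ is a PSD cone, then $K_i'$ and $\mathcal E_i$ are isomorphic to PSD cones of order at most $k$.
- If $K_i$ is an exponential or power cone, or $K_i'$ is a proper face of a second-order cone, then $\mathcal E_i$ has dimension at most three.
- If $K_i'$ is a whole second-order cone and $F_i(\xi(x))\ne0$, then $\mathcal E_i$ is a ray or $\{0\}$.
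- If $F_i(\xi(x))=0$, then $F_i(\xi(\cdot))$ vanishes near $x$, and $\Psi_i=0$.

*Step 4: differentiating a certificate.* Let $\eta$ be corrected at $x$, and take $\lambda$ from Lemma 3. By (10), the corresponding optimal point has the same values of $\ell$ and $T$ as $\xi(x)$. Hence $\xi(x)$ also minimizes $\ell-\lambda^TT$ over $\mathcal F$. Call the minimum $\alpha$.

Consider the affine space $\mathcal L=\{\xi:F_i(\xi)\in\operatorname{span}K_i'\text{ for all }i\}$. A relative interior point of $\mathcal F$ is mapped by every $F_i$ into the relative interior of $K_i'$ (Rockafellar, 1970, Theorems 6.6 and 18.2). So Slater's condition holds on $\mathcal L$ for the constraints $F_i(\xi)\in K_i'$, which describe $\mathcal F$. Conic duality yields $b_i\in(K_i')^*$ with

$$\ell(\xi)-\lambda^TT(\xi)-\alpha=\sum_i\langle b_i,F_i(\xi)\rangle\qquad\text{for all }\xi\in\mathcal L.$$

At $\xi(x)$, the left side is zero and every term on the right is nonnegative. Thus $b_i\in\mathcal E_i$. Substituting $\xi=\xi(z)$ gives, for $z\in\Omega$,

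$$\psi(z)-\Gamma\|z\|_2^2-z^T\mathcal A^*(\lambda)z-\alpha=\sum_i\langle b_i,F_i(\xi(z))\rangle.$$

Taking Hessians at $z=x$ proves (5). ∎

**Proof of Lemma 8** We may assume that $\mathcal Q\neq\{0\}$. Suppose first that $\mathcal Q=\Psi(\mathbb S^j_+)$ with $j\le k$. The quadratic form $u\mapsto\operatorname{tr}\Psi(uu^T)$ is nonnegative. If $v$ is in its kernel, then $\Psi(vv^T)=0$. Since $\Psi((u+tv)(u+tv)^T)\succeq0$ for all real $t$, we also have $\Psi(uv^T+vu^T)=0$.

After factoring out the kernel and changing coordinates, we may therefore assume that $\operatorname{tr}\Psi(uu^T)=\|u\|_2^2$. Let $\mathcal T$ consist of the matrices $\Psi(uu^T)$ for $u$ in a $1/4$-net of the unit sphere. The net bound proves the inequality for every $Q=\Psi(uu^T)$, and summation proves it on $\mathcal Q$.

Suppose next that $\mathcal Q$ spans a space of dimension at most three. Let $\mathcal Q^1$ be its trace-one section, which is bounded. Give the span the norm whose unit ball is the closed convex hull of $\pm\mathcal Q^1$. A maximal $1/2$-separated subset $\mathcal T$ of $\mathcal Q^1$ has at most $5^3$ points, by comparison of volumes. The number $S=\sup_{Q\in\mathcal Q^1}|\langle Q,Y\rangle|$ satisfies $S\le\max_{Q'\in\mathcal T}|\langle Q',Y\rangle|+S/2$, as required. ∎

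## Appendix C.

**Proof of Lemma 14** We first take $\rho$ finite.

*One measurement.* Fix $X\in\mathbb S^n$ with $\|X\|_F=1$, and put $a_r=\langle M_r,X\rangle$. Conditioning on $A_r$ shows that $a_r$ has the law of $g_0(\sum_iw_ig_i^2)^{1/2}$. Here the $g_i$ are independent standard normal variables, $0\le w_i\le1/\rho$ and $\sum_iw_i=1$. Jensen's inequality for the weights $w_i$ gives

$$\mathbb E|a_r|\ge2/\pi,\qquad\mathbb Ea_r^2=1,\qquad\mathbb Ea_r^4\le9.$$

Moreover, $\mathbb Ee^{ta_r}=\prod_i(1-t^2w_i)^{-1/2}\le e^{t^2}$ for $t^2\le\rho/2$. Put $h(a)=\min\{a^2,\sqrt\rho\,|a|\}$. Chernoff's bound gives $\mathbb P(h(a_r)>u)\le2e^{-u/4}$. It follows that $\mathbb Ee^{h(a_r)/8}\le3$ and, by the Cauchy–Schwarz inequality,

$$\mathbb E\big[a_r^2e^{h(a_r)/16}\big]\le6. \tag{11}$$

*Part (a).* Let $A=[A_1\ \cdots\ A_m]$. With probability at least $1-e^{-m/2}$, we have $\|A\|_2\le3\sqrt{\rho m}$. Given $A$ and $\lambda\in\{\pm1\}^m$, the matrix $\mathcal A^*(\lambda)$ has the law of the symmetric part of $\rho^{-1/2}(AA^T)^{1/2}G$, where $G\in\mathbb R^{n\times n}$ is standard Gaussian.

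Each of the bounds $\|G\|_2\le4\sqrt m$ and $\|G\|_F\le n+2\sqrt m$ fails with probability at most $e^{-2m}$. A union bound over the $2^m$ vertices of the cube proves (a).

*Part (b).* Put $\beta=\sqrt{5/2}$. For every $\mathcal B$ with $|\mathcal B|\le m/10$,

$$\sum_{r\notin\mathcal B}|a_r|-\sum_{r\in\mathcal B}|a_r|\ge\sum_{r=1}^m\Big(|a_r|-2(|a_r|-\beta)_+-\frac\beta5\Big).$$

Since $(u-\beta)_+\le u^2/(4\beta)$, each summand has mean at least $2/\pi-2/\sqrt{10}>0.004$. The summands are independent and subexponential, uniformly in $\rho$. By Bernstein's inequality, their sum is at least $0.003m$ with probability at least $1-2e^{-cm}$.

Put $\delta=1/24000$. The symmetric matrices of rank at most two and Frobenius norm one have a $\delta$-net of size $e^{Cn}$. For $m\ge Cn$, the preceding estimate holds on the whole net with the required probability. Replacing $X$ by its nearest net point $X'$ changes the left side by at most

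$$\|\mathcal A(X-X')\|_1\le\Gamma\|X-X'\|_*\le24m\delta=0.001m.$$

This proves (b).

*Part (c).* Let $G\in\mathbb R^{n_1\times j}$ and $G'\in\mathbb R^{n_2\times j}$ be independent and standard Gaussian, with $n_1,n_2\ge n/3$. Given $G$, the ratio $\|GG'^T\|_F^2/\|G\|_F^2$ is a convex combination of independent $\chi^2_{n_2}$ variables. Two applications of Bernstein's inequality give

$$\tfrac14n_1n_2j\le\|GG'^T\|_F^2\le4n_1n_2j$$

with probability at least $1-4e^{-cn}$.

Applied to $A_rB_r^T$, this gives $\|M_r\|_F\le2n$. Next split the rows into two nearly equal parts, indexed by 1 and 2. The corresponding off-diagonal block of $2\sqrt\rho\,M_r$ is $[A_{r,1}\ B_{r,1}][B_{r,2}\ A_{r,2}]^T$, a product of independent Gaussian matrices. Hence $\|M_r\|_F\ge cn$. As $m\le n^2$, both bounds hold for all $r$ with the required probability. In particular, $D\ge csn^2$.

To bound the moments, we split a Rademacher sum into an $\ell_1$ part and an $\ell_2$ part, as in Montgomery-Smith (1990). Fix $X$ as above and an index set $\mathcal I$ of size at most $s$. Put

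$$\alpha=\frac n{s+n},\qquad h_\alpha(a)=\min\{\alpha a^2,\sqrt\rho\,|a|\}\le h(a).$$

The inequality $e^u\le1+ue^u$ and (11) give $\mathbb Ee^{h_\alpha(a_r)/16}\le e^\alpha$. Since $s\alpha\le n$, Markov's inequality shows that $\sum_{r\in\mathcal I}h_\alpha(a_r)\le80n$ with probability at least $1-e^{-4n}$.

On this event, sort the coordinates by which term attains the minimum in $h_\alpha$. This writes $(a_r)_{r\in\mathcal I}=a'+a''$ with $\|a'\|_1\le80n/\sqrt\rho$ and $\|a''\|_2^2\le80(s+n)$. Khintchine's inequality then gives, for all $p\ge1$,

$$\Big\|\sum_{r\in\mathcal I}\sigma_r\langle M_r,X\rangle\Big\|_{L^p}\le\frac{80n}{\sqrt\rho}+9\sqrt{p(s+n)}. \tag{12}$$

Apply (12) with $\mathcal I=\mathcal B$ and $X=vv^T$, for all $v$ in a $1/4$-net. The failure probability is at most $9^ne^{-4n}\le e^{-n}$, and the net bound gives the estimate for $\omega_p$.

For each $r$, condition on $M_r$ and apply (12) with $\mathcal I=\mathcal B\setminus\{r\}$ and $X=M_r/\|M_r\|_F$. This bounds $\|\zeta_r\|_{L^p}$ by $2n$ times the right side of (12). The remaining term of $\Delta_p$ is at most $4n^2\sqrt{ps}\le4mn\sqrt{p(s+n)}$. This proves (c).

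*The case $\rho=\infty$.* For $\rho\ge n^2$, the terms $n/\sqrt\rho$ in (c) can be dropped after doubling $C$. Each conclusion then defines a closed set of designs that does not depend on $\rho$. By the central limit theorem, the design converges in distribution to the dense one as $\rho\to\infty$. The portmanteau theorem transfers the probability bounds. ∎
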